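\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amstext,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{The exact depth beyond which linear networks gain\\ no more spurious local minima, for arbitrary losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a convex differentiable loss, Zhang reduced the existence of spurious local minima in a deep linear network to the case of two layers. We remove both assumptions on the loss and determine the depth that has to replace two. If the narrowest layer has width $d$, then for every loss, even a discontinuous one, the question reduces to networks of depth at most $d+2$. This is optimal for convex piecewise linear losses and for quartic polynomials. For convex losses whose subdifferentials have dimension at most $q$, we find the optimal depth for every $d$ and $q$. It is $q+2$ when $q<d$, and Zhang's theorem is the case $q=0$. The proof describes, without reference to the loss, the products that a network can reach by small changes of its weights.
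\end{abstract}

\section{Introduction}\label{sec:intro}

Adding layers to a linear network does not change the maps it can represent, as long as its narrowest width stays the same. Linear networks therefore isolate the effect of depth on optimization, and a basic question is whether the added layers can create spurious local minima. In this paper we answer this question for arbitrary losses. Depth can create such minima, but only up to a threshold that depends on the narrowest width and not on the input or output dimension. We compute the threshold exactly.

For the quadratic loss, spurious local minima were ruled out, under assumptions on the data, by Baldi and Hornik~\cite{baldi1989} for two layers and by Kawaguchi~\cite{kawaguchi2016} for any depth. Laurent and von~Brecht~\cite{laurent2018} ruled them out for all convex differentiable losses when the input or the output layer is narrowest. Zhang~\cite{zhang2019} then proved that, for a convex differentiable loss, a network with narrowest width $d$ has a spurious local minimum if and only if the two layer network of width $d$ has one. Trager, Kohn and Bruna~\cite{trager2020} showed that for smooth convex losses this happens exactly when the loss has a spurious local minimum on the matrices of rank at most $d$.

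These reductions rest on the fact that the gradient of the loss vanishes at a local minimum whose product is rank deficient. They do not apply to the hinge loss, to the $\ell_1$ loss, or to nonconvex losses. In fact the reduction to two layers fails without differentiability. On $2\times2$ matrices take
\[f(X)=\max(0,\;1-X_{11}-X_{22}+|X_{12}|)\,.\]
We will see that $f(uv^T)$ has no spurious local minima. The three layer loss $f(u\,c\,v^T)$, with $c$ a scalar, has one at $u=(1,0)^T$, $c=0$, $v=(0,1)^T$.

To state what is true in general, fix any function $f:\R^{m\times n}\to\R$. An \emph{architecture} of depth $k$ is a list $\bd=(d_0,\ldots,d_k)$ of positive integers with $d_0=n$ and $d_k=m$. Its narrowest width is $d=\min_l d_l$, and its loss is
\[L_\bd(M_1,\ldots,M_k)=f(M_k\cdots M_1),\qquad M_l\in\R^{d_l\times d_{l-1}}\,.\]
A \emph{contraction} of $\bd$ is obtained by deleting some of the hidden layers $d_1,\ldots,d_{k-1}$, possibly none, without changing the narrowest width. For $t\geq2$ we write $L_t$ for the loss of the architecture $(n,d,\ldots,d,m)$ of depth $t$.

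If $f$ is convex, let $q(f)$ be the largest dimension of a subdifferential $\partial f(W)$. If $f$ is not convex, let $q(f)=\infty$. Thus $q(f)=0$ exactly when $f$ is convex and differentiable. Define
\[
t(d,q)=\begin{cases}
q+2 & \text{if } q<d,\\[2pt]
d+1 & \text{if } d\leq q<\binom{d+1}{2},\\[2pt]
d+2 & \text{if } \binom{d+1}{2}\leq q\leq\infty.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $f:\R^{m\times n}\to\R$ be any function, let $\bd$ be any architecture with narrowest width $d$, and let $t=t(d,q(f))$.
\begin{enumerate}
\item[(i)] $L_\bd$ has a spurious local minimum if and only if some contraction of $\bd$ of depth at most $t$ has one.
\item[(ii)] If $L_t$ has no spurious local minima, then $L_\bd$ has none. The converse holds when $\bd$ has at least $t-1$ hidden layers of width $d$.
\end{enumerate}
\end{theorem}

For $q(f)=0$ we have $t=2$, and (ii) is the reduction of~\cite{zhang2019}. As in that paper, the reduction applies to each individual $f$, and it preserves the product $M_k\cdots M_1$ of the local minimum.

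The dependence on $q$ comes from a bound on the rank of a spurious local minimum. Its differentiable case is the full rank property of~\cite{zhang2019,trager2020}.

\begin{theorem}\label{thm:rank}
If $f$ is convex and $W$ is the product of a spurious local minimum of $L_\bd$, then $\rank W\geq d-\dim\partial f(W)$.
\end{theorem}

Each of the three values of $t(d,q)$ is the best possible.

\begin{theorem}\label{thm:sharp}
Let $1\leq d<\min(m,n)$, $1\leq q\leq\infty$ and $t=t(d,q)$. There is a convex $f\geq0$ with $q(f)\leq q$ such that $L_t$ has a spurious local minimum, while no network with narrowest width $d$ and depth less than $t$ has one. The same separation at depth $d+2$ is achieved by a convex piecewise linear loss, and by a nonnegative polynomial of degree four.
\end{theorem}

So if either convexity or differentiability is dropped, the required depth rises from $2$ to exactly $d+2$. The examples for $1\leq q<d$ also attain equality in Theorem~\ref{thm:rank}. For networks of constant width we obtain the following picture.

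\begin{corollary}\label{cor:first}
Let $d<\min(m,n)$ and let $f$ be any function. Either no $L_k$ has a spurious local minimum, or there is $k^\ast\leq d+2$ such that $L_k$ has one exactly when $k\geq k^\ast$. Every value $3\leq k^\ast\leq d+2$ occurs for a convex loss.
\end{corollary}

The reduction extends to the multi-tower networks of~\cite{zhang2019}, in which $f$ is applied to the sum of the products of several linear networks, called towers.

\begin{corollary}\label{cor:multi}
Let $f$ be any function, and consider a multi-tower network whose $i$-th tower has narrowest width $c_i$. It has a spurious local minimum if and only if this is true of some network obtained by replacing each tower $i$ with a contraction of depth at most $c_i+2$.
\end{corollary}

\paragraph{Overview of the proof.}
Rank deficient local minima can no longer be excluded, so we have to understand them. Suppose that the product $W$ has rank $r$. We show that small changes of the weights can add to $W$ any small matrix supported on a certain staircase shaped set of entries, in suitable bases. Each corner of the staircase is caused by one hidden layer, and there are at most $d-r+1$ corners. Conversely, in any network that contains these layers, $W$ has a factorization near which nothing else can be reached, up to small changes of the bases. The remaining layers can thus be deleted. For a convex loss, some subgradient must vanish on the staircase for an open set of bases, and dimension counts give the improved bounds. For Theorem~\ref{thm:sharp} we design losses for which a triangular staircase contains no descent direction, but gains one as soon as any corner is dropped.

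\subsection{Related work}

The closest results are the reductions in~\cite{zhang2019,trager2020}. They were preceded by a reduction for the quadratic loss due to Lu and Kawaguchi~\cite{lu2017}. That loss is now understood in much more detail; see~\cite{achour2024,lejay2026}.

For general losses, Nouiehed and Razaviyayn~\cite{nouiehed2018} transfer local minima from the weights to the product at points where multiplication is locally open, and they characterize these points for two factors. Levin, Kileel and Boumal~\cite{levin2022} show that openness is also necessary for such a transfer to hold for all losses. Guan and So~\cite{guan2024} study a related local surjection property of two factor products. Our comparison is between two networks, and it holds at all points, including those where multiplication is not open.

It is known that nonsmooth losses behave differently from smooth ones. Laurent and von~Brecht~\cite{laurent2018} show that their theorem fails for convex Lipschitz losses, and Josz and Lai~\cite{josz2022} determine when rank one $\ell_1$ factorization has spurious local minima. We know of no earlier depth reduction for nonsmooth or nonconvex losses.

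Several ingredients of our proof come from earlier work. Moving a local minimum by rank one changes that preserve the product is the method of~\cite{laurent2018}, developed further in~\cite{zhang2019,trager2020}. The staircase shape is implicit in the formula for the image of the differential of multiplication in~\cite{trager2020}. The block and coordinate forms of the weights that we use are instances of the normal form for representations of type $A$ quivers, which Pepin Lehalleur and Rim\'anyi~\cite{lehalleur2024} apply to the set of factorizations of a matrix. The dimension count in Lemma~\ref{lem:count} is in the spirit of the one used for low rank semidefinite programs in~\cite{boumal2016}.

\section{Preliminaries}

All norms are Euclidean or Frobenius norms, $\oplus$ denotes the block diagonal sum of matrices, and spaces of dimension zero are allowed. Pairs of integers are ordered coordinatewise.

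\paragraph{Deep linear networks.}
For weights $M=(M_1,\ldots,M_k)$ write $\mu(M)=M_k\cdots M_1$. The image of $\mu$ is the set of matrices of rank at most $d$. A local minimum need not be strict, and it is \emph{spurious} if it is not global. Hence, for a given $d$, whether a local minimum is spurious depends only on its product.

\paragraph{Staircases.}
Fix $W\in\R^{m\times n}$ of rank $r$, and write $m'=m-r$, $n'=n-r$, $d'=d-r$ and $d_l'=d_l-r$. A \emph{staircase} at $W$ is a list $\Gamma$ of $s\geq0$ pairs of integers $(a_p,b_p)$, called \emph{corners}, with
\[0\leq a_1<\cdots<a_s<m',\qquad n'>b_1>\cdots>b_s\geq0\,.\]
Since $a_p\geq p-1$ and $b_p\geq s-p$, every corner satisfies $s\leq a_p+b_p+1$.

A corner $(a,b)$ \emph{removes} the cells $(i,j)$ of the $m'\times n'$ grid with $i>a$ and $j>b$. A cell that no corner removes is \emph{kept}. Let $T_\Gamma$ be the space of $m'\times n'$ matrices supported on the kept cells.

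We say that $\Gamma$ \emph{fits} $\bd$ if $r\leq d$ and there are indices $0<l_1<\cdots<l_s<k$ with $a_p+b_p\geq d'_{l_p}$ for all $p$. In that case $a_p+b_p\geq d'$ for all $p$, and so
\begin{equation}\label{eq:cells}
\begin{gathered}
\text{all cells with $i+j\leq d'+1$ are kept, and}\\
\text{each corner removes at most one cell with $i+j=d'+2$.}
\end{gathered}
\end{equation}

\paragraph{Frames and traps.}
A \emph{frame} at $W$ is a pair $U\in\R^{m\times m'}$, $V\in\R^{n\times n'}$ such that the columns $u_i$ of $U$ span a complement of $\im W$ and the columns $v_j$ of $V$ span a complement of $\im W^T$. Given a staircase and a frame, let
\[S_\eps=\bigl\{P\,(W+UZV^T)\,Q \;:\; Z\in T_\Gamma,\ \ \|Z\|,\ \|P-I\|,\ \|Q-I\|<\eps\bigr\}\,.\]
In suitable bases of $\R^m$ and $\R^n$ we have $W+UZV^T=I_r\oplus Z$ for all $Z$. Changing bases affects statements about $S_\eps$ only through the value of $\eps$.

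A frame is \emph{trapping} for $\Gamma$ if $f\geq f(W)$ on $S_\eps$ for some $\eps>0$. We call $\Gamma$ a \emph{trap} at $W$ if it has a trapping frame.

\begin{lemma}\label{lem:frames}
The set of trapping frames for $\Gamma$ is open. It is preserved by $U\mapsto UR$ for invertible upper triangular $R$, and by $U\mapsto U+W\Xi$ for any $\Xi\in\R^{n\times m'}$.
\end{lemma}
\begin{proof}
If $(\wt U,\wt V)$ is close to $(U,V)$, there are $P,Q$ close to the identity with $PW=W=WQ$, $PU=\wt U$ and $V^TQ=\wt V^T$. Then $W+\wt UZ\wt V^T=P(W+UZV^T)Q$, which gives openness. The first invariance follows from $RT_\Gamma=T_\Gamma$. For the second, $\R^n$ is the direct sum of $\ker W$ and $\ker V^T$, so we may assume $V^T\Xi=0$. Then $W+(U+W\Xi)ZV^T=(W+UZV^T)(I+\Xi ZV^T)$.
\end{proof}

\paragraph{Subgradients.}
We use two standard facts about a finite convex function $f$~\cite{rockafellar1970}. The set $\partial f(W)$ is nonempty, compact and convex. If $W$ is a local minimum of $f$ on $W+E$, where $E$ is a linear subspace, then some $G\in\partial f(W)$ is orthogonal to $E$. In particular, for each trapping frame there is $G\in\partial f(W)$ with
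\begin{equation}\label{eq:sub}
u_i^TGv_j=0\quad\text{for all kept cells $(i,j)$.}
\end{equation}

\section{Proofs}

All our results rest on the following lemma, which does not involve the loss.

\begin{lemma}\label{lem:key}
Let $\bd$ be an architecture and let $W$ have rank $r\leq d$.
\begin{enumerate}
\item[(a)] Let $\cN$ be a neighborhood of weights $M$ with $\mu(M)=W$. Then $S_\eps\subseteq\mu(\cN)$ for some staircase, frame and $\eps>0$. The staircase has $s\leq d'+1$ corners, and there are $0<l_1<\cdots<l_s<k$ such that $a_p+b_p=d'_{l_p}$ for all $p$ and $(n,d_{l_1},\ldots,d_{l_s},m)$ is a contraction of $\bd$.
\item[(b)] Given a staircase at $W$ that fits $\bd$, and any frame, there are weights $M$ with $\mu(M)=W$ such that $\mu^{-1}(S_\eps)$ is a neighborhood of $M$ for every $\eps>0$.
\end{enumerate}
\end{lemma}

It follows at once that, for every $f$,
\begin{equation}\label{eq:char}
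\text{$W$ is the product of a local minimum of $L_\bd$}\iff\text{some trap at $W$ fits $\bd$.}
\end{equation}
We first derive Theorems~\ref{thm:rank} and~\ref{thm:main}. We then prove Lemma~\ref{lem:key}, and finally construct the examples.

\begin{proof}\textbf{(Theorem~\ref{thm:rank})}
Since the minimum is spurious, $0\notin\partial f(W)$. Let $E$ be the linear span of $\partial f(W)$, and suppose that $d'>\dim\partial f(W)$. Then $\dim E\leq d'$.

Take a trap at $W$ that fits $\bd$. By (\ref{eq:cells}), the cells $(i,d'+1-i)$ for $1\leq i\leq d'$ are kept, and they lie in distinct rows and columns. By Lemma~\ref{lem:frames}, the columns of a trapping frame can be varied independently in small balls. A nonzero bilinear form does not vanish on a product of balls. So we can choose the pairs $(u_i,v_{d'+1-i})$ one after another, in such a way that each equation $u_i^TGv_{d'+1-i}=0$ lowers the dimension of the space of solutions $G\in E$, until that space is zero. For the resulting frame, (\ref{eq:sub}) gives $0\in\partial f(W)$, a contradiction.
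\end{proof}

The middle case in the definition of $t(d,q)$ needs a finer count at $W=0$. Write $\Gamma_p$ for the staircase $\Gamma$ with its $p$-th corner deleted.

\begin{lemma}\label{lem:count}
Let $f$ be convex and let $\Gamma$ be a trap at $0$. If $\Gamma_p$ is not a trap at $0$ for any $p$ in a set $\cI$, then $\sum_{p\in\cI}(a_p+b_p)\leq2\dim\partial f(0)$.
\end{lemma}
\begin{proof}
The frames at $0$ are the pairs of invertible matrices. For $p\in\cI$, let $\Omega_p$ be the set of frames for which some $G\in\partial f(0)$ satisfies (\ref{eq:sub}) for $\Gamma_p$. It is closed in the set of frames because $\partial f(0)$ is compact. For $(U,V)\in\Omega_p$, the subgradient inequality gives $f(UZV^T)\geq f(0)$ for all $Z\in T_{\Gamma_p}$. An interior point of $\Omega_p$ would therefore be a trapping frame for $\Gamma_p$. So $\Omega_p$ is nowhere dense. By Lemma~\ref{lem:frames}, we can fix $U$ and a nonempty open set $\mathcal V$ such that, for every $V\in\mathcal V$, the frame $(U,V)$ is trapping for $\Gamma$ and lies in no $\Omega_p$.

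Let $V\in\mathcal V$, and let $G\in\partial f(0)$ satisfy (\ref{eq:sub}) for $\Gamma$. For each $p\in\cI$ there is a cell $(i_p,j_p)$, removed by the $p$-th corner and by no other, with $u_{i_p}^TGv_{j_p}\neq0$. Such a cell has $i_p\leq a_{p+1}$ if $p<s$, and $j_p\leq b_{p-1}$ if $p>1$. Hence the cells $(i_p,j)$ with $j\leq b_p$ are kept by $\Gamma$, and
\begin{equation}\label{eq:bundle}
v_j\perp G^Tu_{i_p}\qquad\text{for $p\in\cI$ and $j\leq b_p$.}
\end{equation}
For $p<\bar p$ in $\cI$ we have $j_{\bar p}\leq b_p$. So the matrix $(u_{i_p}^TGv_{j_{\bar p}})_{p,\bar p\in\cI}$ is triangular with nonzero diagonal, and the vectors $G^Tu_{i_p}$ are linearly independent.

Now fix indices $(i_p)_{p\in\cI}$. Consider all pairs $(G,V)$ such that $G$ lies in the affine hull of $\partial f(0)$, the vectors $G^Tu_{i_p}$ are independent, and $V\in\R^{n\times n}$ satisfies (\ref{eq:bundle}). They form a smooth vector bundle of rank $n^2-\sum_{p\in\cI}b_p$ over an open subset of the affine hull. There are finitely many choices of indices, and the projections of these bundles to the $V$ coordinate cover $\mathcal V$. A smooth image of a manifold of dimension less than $n^2$ has measure zero in $\R^{n\times n}$. Therefore $\sum_{p\in\cI}b_p\leq\dim\partial f(0)$. Transposing gives the same bound for $\sum_{p\in\cI}a_p$.
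\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
All the networks in the statement have narrowest width $d$, so it suffices to transfer local minima while preserving the product. A staircase that fits a contraction of $\bd$ also fits $\bd$. By (\ref{eq:char}), this proves the ``if'' part of (i) and the converse in (ii).

Now let $W$ be the product of a spurious local minimum of $L_\bd$, and put $q=q(f)$. Lemma~\ref{lem:key}(a) gives a trap $\Gamma$ at $W$ with $s\leq d'+1$ corners that fits a contraction of depth $s+1$. We have $d'\leq\min(d,q)$, by Theorem~\ref{thm:rank} if $f$ is convex and trivially otherwise. So $s+1\leq t$, except when
\[d\leq q<\tbinom{d+1}{2},\qquad W=0,\qquad s=d+1\,.\]

In this exceptional case $f$ is convex and $\min(m,n)\geq s>d$. Hence the smallest of the numbers $a_p+b_p=d_{l_p}$ equals $d$. If it is attained at least twice, let $\cI$ consist of all $d+1$ indices. Otherwise let $\cI$ consist of the $d$ indices with $a_p+b_p\geq d+1$. In both cases
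\[\sum_{p\in\cI}(a_p+b_p)\geq d(d+1)>2q\,.\]
By Lemma~\ref{lem:count}, $\Gamma_p$ is a trap for some $p\in\cI$. By the choice of $\cI$, deleting the layer $l_p$ from the contraction leaves a layer of width $d$. So $\Gamma_p$ fits a contraction of depth $d+1=t$.

We have found, in every case, a trap at $W$ that fits a contraction of depth at most $t$. It has at most $t-1$ corners, each with $a_p+b_p\geq d'$, so it also fits the architecture of $L_t$. The remaining claims follow from (\ref{eq:char}).
\end{proof}

We turn to Lemma~\ref{lem:key}. Both parts begin by splitting off an identity block. Let $\iota$ be the first $r$ columns of $I_n$, let $\pi$ be the first $r$ rows of $I_m$, and suppose that $\pi\mu(M)\iota$ is invertible. Then, for $0\leq l\leq k$, the space $\R^{d_l}$ is the direct sum of
\[\im(M_l\cdots M_1\iota)\qquad\text{and}\qquad\ker(\pi M_k\cdots M_{l+1})\,.\]
The matrix $M_l$ maps each summand at layer $l-1$ into the corresponding summand at layer $l$. Let $C_l$ consist of the columns of $M_l\cdots M_1\iota$ followed by a basis of the second summand. Then
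\begin{equation}\label{eq:split}
C_l^{-1}M_lC_{l-1}=I_r\oplus N_l,\qquad N_l\in\R^{d'_l\times d'_{l-1}}\,.
\end{equation}
Near weights that already have the form $I_r\oplus N_l$, we take as the basis of the second summand the orthogonal projections of the last $d_l'$ coordinate vectors. With this choice $C_l$ and $N_l$ depend continuously on the weights, and $C_l=I$ at the given point.

We write $A_l=N_k\cdots N_{l+1}$ and $B_l=N_l\cdots N_1$, with $A_k=I_{m'}$ and $B_0=I_{n'}$.

\begin{proof}\textbf{(Lemma~\ref{lem:key}(a))}
By changing bases in all layers and using (\ref{eq:split}), we may assume that $M_l=I_r\oplus N_l$. Then $\mu(N)=0$ because $W$ has rank $r$. We may also assume that $\cN$ is open. Among all points of $\cN$ of this block form with $\mu(N)=0$, replace $M$ by one that maximizes $\sum_l\rank B_l$.

Put $\alpha_l=\rank A_l$ and $\beta_l=\rank B_l$. The sequence $\alpha_l$ is nondecreasing from $0$ to $m'$, and $\beta_l$ is nonincreasing from $n'$ to $0$. Since $\im B_l\subseteq\ker A_l$, we have $\alpha_l+\beta_l\leq d'_l$. We claim that
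\begin{equation}\label{eq:tight}
\beta_l<\beta_{l-1}\quad\Longrightarrow\quad\alpha_l+\beta_l=d_l'\,.
\end{equation}
Otherwise there are a nonzero $x\in\im B_{l-1}\cap\ker N_l$ and a vector $w\in\ker A_l\setminus\im B_l$. Replacing $N_l$ by $N_l+\delta wx^T$ with $\delta\neq0$ keeps the product zero and enlarges $\im B_l$ to $\im B_l+\R w$. For small $\delta$ no other rank decreases, which contradicts maximality.

Let $\Gamma$ consist of the minimal elements $(a,b)$ of $\{(\alpha_l,\beta_l):0\leq l\leq k\}$ that satisfy $a<m'$ and $b<n'$. They are pairwise incomparable, so in order of appearance they form a staircase. Let $l_p$ be the first index at which $(a_p,b_p)$ appears. Then $0<l_p<k$. Minimality forces $\beta_{l_p}<\beta_{l_p-1}$, and so $a_p+b_p=d'_{l_p}$ by (\ref{eq:tight}).

If $d=\min(m,n)$, then $s\leq\min(m',n')=d'$, and any deletion of hidden layers is a contraction. Otherwise take $l$ with $d_l=d$. Since $\alpha_l+\beta_l\leq d'<\min(m',n')$, some corner $(a_p,b_p)$ lies below $(\alpha_l,\beta_l)$. For this corner $d_{l_p}=d$, and $s\leq a_p+b_p+1=d'+1$.

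It remains to prove the inclusion. Choose complements $Y_l$ of $\ker A_l$ with $N_lY_{l-1}\subseteq Y_l$. This can be done inductively from $Y_0=0$, because $A_lN_l=A_{l-1}$ is injective on $Y_{l-1}$, so that $N_lY_{l-1}\cap\ker A_l=0$. Let $\mathcal D$ be the linear space of perturbations $D=(D_1,\ldots,D_k)$ with
\[\im D_l\subseteq Y_l,\qquad D_lY_{l-1}=0\,.\]
In the expansion of $\mu(N+D)$, every term with two factors from $D$ vanishes. Hence
\[\mu(N+D)=\sum_{l=1}^kA_lD_lB_{l-1}\qquad\text{for } D\in\mathcal D\,,\]
which is linear in $D$. Its image contains $uv^T$ whenever $u\in\im A_l$ and $v\in\im B_{l-1}^T$. Indeed, $u=A_ly$ for some $y\in Y_l$. Also $v=B_{l-1}^Tx$ for some $x\perp Y_{l-1}$, because $Y_{l-1}\cap\im B_{l-1}=0$. So we can take $D_l=yx^T$ and all other components zero.

Choose bases $(u_i)$ of $\R^{m'}$ and $(v_j)$ of $\R^{n'}$ such that, for every $l$, the first $\alpha_l$ vectors $u_i$ span $\im A_l$ and the first $\beta_l$ vectors $v_j$ span $\im B_l^T$. Padded with $r$ leading zeros, they form a frame $(U,V)$. Given a kept cell $(i,j)$, let $l\geq1$ be the first index with $\alpha_l\geq i$. Then $j\leq\beta_{l-1}$, since otherwise a corner below $(\alpha_{l-1},\beta_{l-1})$ would remove the cell. So $u_iv_j^T$ lies in the image above.

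Consequently there is a linear map $Z\mapsto D(Z)$ from $T_\Gamma$ to $\mathcal D$ such that the weights $I_r\oplus(N_l+D_l(Z))$ have product $W+UZV^T$. Multiplying the last weight by $P$ on the left and the first by $Q$ on the right shows that $S_\eps\subseteq\mu(\cN)$ for small $\eps$.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lem:key}(b))}
We may assume that $W+UZV^T=I_r\oplus Z$. Let $l_1<\cdots<l_s$ be as in the definition of fitting.

We first choose the ranks of the partial products. Consider integer sequences $(\alpha_l,\beta_l)_{0\leq l\leq k}$, with $\alpha_l$ nondecreasing from $0$ to $m'$ and $\beta_l$ nonincreasing from $n'$ to $0$, such that
\[\alpha_l+\beta_l\leq d_l'\ \text{ for all $l$},\qquad(\alpha_{l_p},\beta_{l_p})\leq(a_p,b_p)\ \text{ for all $p$}\,.\]
One example is zero at all hidden layers. Take a sequence that maximizes $\sum_l(\alpha_l+\beta_l)$, and call $l$ \emph{tight} if $\alpha_l+\beta_l=d_l'$. Note that $k$ is tight.

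We claim that for every $p$ there is a tight $l$ with $(\alpha_l,\beta_l)\leq(a_p,b_p)$. If this fails for $p$, then $\alpha_{l_p}+\beta_{l_p}<d'_{l_p}\leq a_p+b_p$. Suppose that $\alpha_{l_p}<a_p$, and let $l$ be the last index with $\alpha_l=\alpha_{l_p}$. Then $l_p\leq l<k$ and $(\alpha_l,\beta_l)\leq(a_p,b_p)$, so $l$ is not tight. Increasing $\alpha_l$ by one preserves all the constraints, since $\alpha_l+1\leq a_p\leq a_{\bar p}$ for $\bar p\geq p$. This contradicts maximality. The case $\beta_{l_p}<b_p$ is symmetric, using the first index with $\beta_l=\beta_{l_p}$.

Next we define the weights. In $\R^{d_l'}$, let $x_{l,i}$ for $i\leq\alpha_l$ be the first $\alpha_l$ coordinate vectors, and let $y_{l,j}$ for $j\leq\beta_l$ be the next $\beta_l$. Set
\[N_lx_{l-1,i}=x_{l,i}\ \ (i\leq\alpha_{l-1}),\qquad N_ly_{l-1,j}=y_{l,j}\ \ (j\leq\beta_l)\,,\]
and let $N_l$ vanish on the other coordinate vectors. Since $\beta_k=0$, the weights $M_l=I_r\oplus N_l$ have product $W$. By (\ref{eq:split}) and its continuity, it suffices to prove the following: as $\wt N\to N$, there are bases of $\R^{m'}$ and $\R^{n'}$, converging to the standard bases, in which the matrix of $\mu(\wt N)$ lies in $T_\Gamma$.

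Define $\wt x_{l,i}=\wt N_l\wt x_{l-1,i}$ for $i\leq\alpha_{l-1}$, and $\wt x_{l,i}=x_{l,i}$ for $\alpha_{l-1}<i\leq\alpha_l$. Then $\wt x_{l,i}\to x_{l,i}$. For tight $l$ put
\[\wt K_l=\bigl\{y\in\R^{n'}:\wt N_l\cdots\wt N_1y\in\operatorname{span}(\wt x_{l,i}:i\leq\alpha_l)\bigr\}\,.\]
By tightness, $\im B_l$ and the vectors $x_{l,i}$ together span $\R^{d_l'}$. Thus, for $\wt N$ near $N$, the space $\wt K_l$ is the kernel of a surjection that depends continuously on $\wt N$. It therefore converges to $\operatorname{span}(y_{0,j}:j>\beta_l)$.

For $1\leq j\leq n'$, let $l(j)$ be the first tight index with $\beta_{l(j)}<j$, and let $\wt y_j$ be the orthogonal projection of $y_{0,j}$ onto $\wt K_{l(j)}$. Then $\wt y_j\to y_{0,j}$, and
\[\mu(\wt N)\,\wt y_j\in\operatorname{span}(\wt x_{k,i}:i\leq\alpha_{l(j)})\,.\]
If a cell $(i,j)$ is removed, the claim gives a tight $l$ with $\alpha_l<i$ and $\beta_l<j$. Then $l(j)\leq l$, and so $\alpha_{l(j)}<i$. Hence the $(i,j)$ entry of $\mu(\wt N)$ in the bases $(\wt x_{k,i})$ and $(\wt y_j)$ is zero, as required.
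\end{proof}

For the examples, write $X^+$ for the strictly upper triangular part of a square matrix $X$. The next lemma gives two ways to change the trace while keeping $X^+=0$.

\begin{lemma}\label{lem:trace}
\begin{enumerate}
\item[(a)] If $X\neq0$ is lower triangular, there are $P$ arbitrarily close to $I$ with $(PX)^+=0$ and $\tr PX\neq\tr X$.
\item[(b)] Let $T$ be the space of $\nu\times\nu$ matrices supported on the cells with $i+j\leq\nu$ and on one given cell with $i+j=\nu+1$. For a dense set of pairs $U,V\in\R^{\nu\times\nu}$, there is $Z\in T$ with $(UZV^T)^+=0$ and $\tr UZV^T=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $X_{ij}$ be the last nonzero entry of a nonzero row, and add a small multiple of row $i$ to row $j$. For (b), consider the linear map $Z\mapsto((UZV^T)^+,\tr UZV^T)$ between spaces of dimension $\binom\nu2+1$. Its determinant is a polynomial in $(U,V)$. It is nonzero when $U=I$ and $V$ reverses the order of the coordinates, and hence on a dense set.
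\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:sharp})}
We may assume that $m=n=d+1$. For larger sizes, apply the loss to the upper left block. The network loss then does not depend on the extra rows of $M_k$ or the extra columns of $M_1$. If $d\leq q<\binom{d+1}2$, then $d\geq2$ and $t(d,q)=t(d,d-1)$. So it suffices to treat $q=\binom{d+1}2$ and $1\leq q<d$.

In each case we construct a convex $g$ with $q(g)\leq q$, taking the value $-1$ at some matrix of rank at most $d$, with the following properties.
\begin{enumerate}
\item[(A)] At some $W_0$ with $g(W_0)=0$, the function $g$ has a trap that fits the architecture of $L_t$.
\item[(B)] No trap for $g$, at any $W$, has at most $t-2$ corners and fits an architecture with narrowest width $d$.
\end{enumerate}
Then $f=\max(0,1+g)^2$ is as required. Indeed, $f$ is convex and $\partial f=2\max(0,1+g)\,\partial g$, so $q(f)\leq q$. The spurious local minima of $f\circ\mu$ are exactly the local minima of $g\circ\mu$ with value greater than $-1$, and (\ref{eq:char}) applies.

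For (A) we take $W_0=I_\rho\oplus0$ with $\rho=d+2-t$, and the staircase whose corners are all $t-1$ pairs with $a+b=d-\rho$. It fits the architecture of $L_t$, and it keeps exactly the cells with $i+j\leq d-\rho+1$. Let $U$ consist of the last $d+1-\rho$ coordinate vectors, and let $V$ consist of the same vectors in reverse order. The elements of $S_\eps$ are then
\begin{equation}\label{eq:full}
X=P(I_\rho\oplus Z)Q,\qquad Z\text{ strictly upper triangular},\quad\|Z\|,\|P-I\|,\|Q-I\|<\eps\,.
\end{equation}
The constants in $O(\cdot)$ below depend only on $d$.

\medskip\noindent\emph{First example: $q=\binom{d+1}2$ and $t=d+2$.} Let
\[g(X)=\sum_{i<j}|X_{ij}|-\tr X\,.\]
It equals $-1$ at $I_1\oplus0$. Its subgradients are upper triangular with diagonal entries $-1$, so they are invertible and $q(g)\leq q$.

Here $\rho=0$, and (\ref{eq:full}) gives $X=Z+O(\eps\|Z\|)$. Thus $\tr X=O(\eps\|X^+\|)$ for small $\eps$, which proves (A).

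For (B), suppose that such a trap at $W$ exists. Then $W$ is a local minimum of $g$ on the linear space of all matrices $PW$, so $GW^T=0$ for some subgradient $G$. Hence $W=0$. There are at most $d$ corners, and there are $d+1$ cells with $i+j=d+2$. By (\ref{eq:cells}), one of these cells is kept. Lemmas~\ref{lem:frames} and~\ref{lem:trace}(b) now give a trapping frame and $Z\in T_\Gamma$ such that $UZV^T$ is lower triangular with trace one. But then $g(\delta UZV^T)=-\delta$, a contradiction.

The function $\max(0,1+g)$ is the required piecewise linear loss. The required polynomial is
\[f(X)=\|X^+\|^2+\bigl(1-(\tr X)^2\bigr)^2\,,\]
which vanishes at $I_1\oplus0$. The estimate $\tr X=O(\eps\|X^+\|)$ gives $f\geq1=f(0)$ on (\ref{eq:full}), so $L_{d+2}$ has a spurious local minimum. Suppose that a network of smaller depth has a local minimum with product $W$ and $f(W)>0$. The direction $UZV^T$ found above excludes $W=0$. With $\tau=\tr W$, the gradient $G=2W^++4\tau(\tau^2-1)I$ satisfies $GW^T=0$. So $G$ is singular, and $\tau\in\{0,1,-1\}$. Then $0=\tr GW^T=2\|W^+\|^2$, and $f(W)>0$ forces $\tau=0$. Now Lemma~\ref{lem:trace}(a) decreases $f$, a contradiction.

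\medskip\noindent\emph{Second example: $1\leq q<d$ and $t=q+2$.} Here $\rho=d-q\geq1$. Divide the rows and the columns into blocks of sizes $\rho,1,q$, and write
\[X=\begin{pmatrix}H&x&J\\ y^T&h&z^T\\ F&w&D\end{pmatrix},\qquad\tau=\tr D\,.\]
Let $\xi$ be the first coordinate vector of $\R^\rho$, and let
\[g(X)=h+\|z\|+\|H-I\|^2+\|J\|^2+\|x+\tau\xi\|^2+\|y-\tau\xi\|^2+\|D^+\|^2\,.\]
This function is convex. It equals $-1$ at $I_\rho\oplus(-1)\oplus0$, which has rank $\rho+1\leq d$. Its subgradients are
\begin{equation}\label{eq:G}
G=\begin{pmatrix}2(H-I)&2(x+\tau\xi)&2J\\ 2(y-\tau\xi)^T&1&\zeta^T\\ 0&0&2D^++2\lambda I\end{pmatrix},\qquad\lambda=x_1-y_1+2\tau\,,
\end{equation}
where $\zeta\in\R^q$ is a subgradient of the norm at $z$. So $q(g)\leq q$. We call the index $\rho+1$ the \emph{middle} index. The other rows of $G$ do not depend on $\zeta$, and we call them the \emph{outer} rows.

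\smallskip\noindent\emph{Proof of (A).} Let $X$ be as in (\ref{eq:full}), with $\eps$ small. The middle column of $I_\rho\oplus Z$ is zero, so $X$ has a kernel vector with blocks $(v,1,\bar v)$, where $\bar v=O(\eps)$. Eliminating $v$ and using $H=I+O(\eps)$, we get
\[h=y^TH^{-1}(x+J\bar v)-z^T\bar v\geq-\tfrac34\bigl(\|x\|^2+\|y\|^2\bigr)-\tfrac12\|J\|^2-\tfrac12\|z\|\,.\]
Also $\|x+\tau\xi\|^2\geq\frac34\|x\|^2-3\tau^2$, the analogous bound holds for $y$, and $\|z\|\leq1$. Therefore
\[g(X)\geq\tfrac12\sigma-6\tau^2,\qquad\text{where }\sigma=\|J\|^2+\|z\|^2+\|D^+\|^2\,.\]

Let $K$ be the $(d+1)\times q$ matrix formed by placing the upper right $\rho\times q$ block of $Q$ above the last $q$ columns of $Z$. The first column of $Z$ is zero, so $\|Z\|\leq\|K\|$. Hence the last $q$ columns of $X$ equal $K+O(\eps\|K\|)$. The bottom $q\times q$ block of $K$ is strictly upper triangular. So $\tau=O(\eps\|K\|)$, while $\sigma=(1+O(\eps))\|K\|^2$. It follows that $g(X)\geq0=g(W_0)$.

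\smallskip\noindent\emph{Proof of (B).} Suppose that $\Gamma$ is a trap at $W$ as in (B), so it has at most $q$ corners. From now on the block notation refers to $W$. Since $g(PWQ)\geq g(W)$ for $P,Q$ near $I$, there are $G,\bar G\in\partial g(W)$ with
\[GW^T=0,\qquad W^T\bar G=0\,.\]
We first show that the outer rows of $G$ vanish.

\emph{Case 1: the last $q$ columns of $W$ are not all zero.} The last $q$ rows of $GW^T=0$ show that $D^++\lambda I$ is singular, so $\lambda=0$. Scale the last $q$ columns of $W$ by $1+\delta$ and differentiate $g$ at $\delta=0$. This gives
\[\|z\|+2\|J\|^2+2\|D^+\|^2+2\lambda\tau=0\,.\]
Hence $z$, $J$ and $D^+$ vanish, and $D\neq0$. In particular the last $q$ entries of each outer row of $G$ are zero.

Pick a nonzero column among the last $q$, and add small multiples of it to the first $\rho+1$ columns. This changes only $F$ and $w$, so it changes neither $g$ nor $\partial g$. The new matrix is still a local minimum of $g$ under left multiplication, so its rows are still orthogonal to the outer rows of $G$. One row of $(F\ w)$ ranges over an open set in this process. So the first $\rho+1$ entries of each outer row are zero too.

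\emph{Case 2: the last $q$ columns of $W$ are zero.} The rows of $W$ are supported on the first $\rho+1$ coordinates and are orthogonal to the middle row of $G$. So $\rank W\leq\rho$, and every corner has $a+b\geq d'\geq q$.

We claim that some corner has $a=0$. Otherwise the whole first row of the grid is kept. Given a trapping frame, write the middle coordinate vector as $v=Vc+W^T\bar c$ with $U^T\bar c=0$. Then
\[W+\delta u_1v^T=(I+\delta u_1\bar c^{\,T})(W+\delta u_1c^TV^T)\in S_\eps\]
for small $|\delta|$. Differentiating $g$ along this line shows that $u_1$ is orthogonal to the middle column of $G$. That column is a fixed nonzero vector, whereas $u_1$ ranges over an open set. This proves the claim.

The grid has size $d'+1\geq2$, and its cell $(2,1)$ is kept. Indeed, a corner that removes it has $a\leq1$ and $b=0$, so $a=q=1$. It would then be the only corner, contrary to the claim.

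By Lemma~\ref{lem:frames} we can make the middle entry of $u_1$ nonzero, and then make the middle entries of all other $u_i$ zero. By openness and (\ref{eq:sub}), we have $u^TGv=0$ for all $v$ near $v_1$ and all $u$ near $u_2$ with middle entry zero. The choice of subgradient does not matter here, because the expression involves only the outer rows. So these rows vanish.

\smallskip
In both cases, $W^T\bar G=0$ now shows that the middle row of $W$ is zero. By (\ref{eq:G}) we have $x=-\tau\xi$ and $0=\lambda=\tau$. Thus
\[W=\begin{pmatrix}I&0&0\\0&0&0\\F&w&D\end{pmatrix},\qquad D^+=0,\qquad\tr D=0,\qquad g(W)=0\,.\]

We next find a matrix $\wt W$ with the same first $\rho+1$ rows as $W$, whose bottom right block is lower triangular with trace $\delta\neq0$. In Case~1, Lemma~\ref{lem:trace}(a) applied to $D$ gives such a matrix $\wt W=PW$, with $P$ arbitrarily close to $I$.

In Case~2 we now know that $\rank W=\rho$ and $d'=q$. Using $U\mapsto U+W\Xi$, clear the first $\rho$ rows of $U$. This does not change its middle row, so $u_2,\ldots,u_{q+1}$ are now supported on the last $q$ coordinates. Consider the $q\times q$ subgrid with $i\geq2$ and $j\leq q$. The corner with $a=0$ has $b\geq q$ and removes none of its cells, and there are at most $q-1$ other corners. By (\ref{eq:cells}), all its cells with $i+j\leq q+1$ are kept, and so is one of its $q$ cells with $i+j=q+2$. Apply Lemma~\ref{lem:trace}(b) to this subgrid, after a small perturbation of the last $q$ coordinates of $u_2,\ldots,u_{q+1}$ and $v_1,\ldots,v_q$. We obtain a trapping frame and $Z\in T_\Gamma$ such that $\wt W=W+\delta UZV^T$ has the required form for every $\delta\neq0$.

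Finally, subtract $\delta$ times the first column of $\wt W$ from the middle column, and then add $\delta$ times the first row to the middle row. The resulting matrix has
\[H=I,\quad J=0,\quad z=0,\quad D^+=0,\quad\tau=\delta,\quad x=-\delta\xi,\quad y=\delta\xi,\quad h=-\delta^2\,.\]
So $g$ takes the value $-\delta^2<g(W)$ there. This matrix lies in $S_\eps$ when the perturbations are small, which contradicts the assumption that $\Gamma$ is a trap.
\end{proof}

Corollary~\ref{cor:first} follows from Theorems~\ref{thm:main} and~\ref{thm:sharp}, since a trap that fits the architecture of $L_k$ also fits that of $L_{k+1}$. It remains to treat several towers.

\begin{proof}\textbf{(Corollary~\ref{cor:multi})}
Take a local minimum of a multi-tower network, with tower products $W_i$. It minimizes the loss on a product of neighborhoods, one for each tower. Lemma~\ref{lem:key}(a) gives staircases $\Gamma^{(i)}$ and corresponding sets $S_\eps^{(i)}$ such that $f(\sum_iX_i)\geq f(\sum_iW_i)$ whenever $X_i\in S^{(i)}_\eps$ for all $i$. By Lemma~\ref{lem:key}(b), every multi-tower network in which $\Gamma^{(i)}$ fits the $i$-th tower for all $i$ has a local minimum with the same tower products.

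If we start from the given network, each $\Gamma^{(i)}$ fits a contraction of depth at most $c_i+2$. If we start from contracted towers, each $\Gamma^{(i)}$ fits the original tower. Contraction does not change the set of matrices that a tower represents, so spurious minima remain spurious in both directions.
\end{proof}

\section{Conclusion}

For every loss, the existence of spurious local minima in a linear network with narrowest width $d$ is decided by its contractions of depth at most $d+2$. For convex losses the required depth grows with the dimension of the subdifferentials, starting from two in the differentiable case, and we have determined it exactly. Both the reduction and its optimality come from the description (\ref{eq:char}) of local minima by staircases.

Our examples were built to need as many layers as possible. It remains open how many layers are needed for specific families, such as the entrywise $\ell_1$ loss or the multiclass hinge loss with generic data. We also do not know whether local search from a random starting point can be attracted to the rank deficient minima that depth creates.

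\end{document}
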